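# THE SOURCE CONDITIONS AT THE INITIAL GUESS AND AT THE SOLUTION CAN BE INCOMPATIBLE FOR NONLINEAR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a range invariance assumption, the simplified Gauss-Newton method for a nonlinear ill-posed equation $F(x)=y$ attains the rate $\delta^{2\nu/(2\nu+1)}$ under a Hölder source condition formed with $F'$ at the initial guess $x_0$. The usual method attains it under the condition formed at the solution $x^\dagger$. We ask whether one method can attain it under both. For every $\nu>1/2$ the answer is negative, already for $F(x)=\exp(Kx)$ with a periodic Gaussian blur $K$ and $x_0=0$. For this problem, the best possible worst case error on the union of the two source sets near $x_0$ is $\delta^{(2\nu+1)/(2\nu+3)+o(1)}$. Moreover, with iterated Tikhonov filters of order at least two and $x^\dagger-x_0$ small and nonconstant, the two Gauss-Newton methods for this operator never both converge with an exponent above $1/2$. For a certain quadratic operator, the best possible error on the union has order $\sqrt\delta$, however large $\nu$ is.

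## 1. Introduction

Let $F:D(F)\subset X\to Y$ be a Fréchet differentiable operator between real Hilbert spaces. We want to approximate a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from an initial guess $x_0$ and data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Write $A_z:=F'(z)$ and $T_z:=A_z^*A_z$. Given filter functions $g_\alpha$ and parameters $\alpha_k\downarrow0$, consider the iteration

$$x_{k+1}^\delta=x_0-g_{\alpha_k}(T_{z_k})A_{z_k}^*\big[F(x_k^\delta)-y^\delta-A_{z_k}(x_k^\delta-x_0)\big],\qquad x_0^\delta:=x_0. \tag{1.2}$$

It is stopped at the first index $k=k_\delta\ge1$ for which

$$\max\big\{\|F(x_{k-1}^\delta)-y^\delta\|,\ \|F(x_{k-1}^\delta)-y^\delta+A_{z_{k-1}}(x_k^\delta-x_{k-1}^\delta)\|\big\}\le\tau\delta. \tag{1.3}$$

The choice $z_k=x_k^\delta$ gives the generalized Gauss-Newton method of Bakushinskii [1, 2], which we call the *updated method*. Kaltenbacher [10] introduced the rule (1.3). For $\nu\le1/2$ she obtained the rate $O(\delta^{2\nu/(2\nu+1)})$ under the source condition

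$$x^\dagger-x_0=T_{x^\dagger}^\nu w. \tag{1.4}$$

Jin and Tautenhahn [9] obtained this rate also for $\nu>1/2$, using filters of sufficient qualification and the ordinary discrepancy principle; see also [7].

The choice $z_k=x_0$ gives the *simplified method* of Mahale and Nair [12]. They moved the base point of the source condition to $x_0$ as well. In the Hölder case their condition is

$$x^\dagger-x_0=T_{x_0}^\nu w, \tag{1.5}$$

and it leads to the same rate. Such frozen methods were studied further by Jin [6] and by George and Jidesh [4].

Under the nonlinearity assumption of [12], the seminorms $\|A_{x_0}\cdot\|$ and $\|A_{x^\dagger}\cdot\|$ are equivalent. By the Heinz inequality, (1.4) and (1.5) are therefore equivalent for $\nu\le1/2$. For larger $\nu$ this argument is not available.

The necessity of source conditions has also been studied. For linear problems, rates are characterized by the decay of spectral projections (Neubauer [13], Hohage and Weidling [5]). For a class of nonlinear iterations, Kokurin and Klyuchev [11] showed that a source representation is close to necessary for a power rate. Jin [8] proved saturation results for nonlinear Tikhonov regularization. These results concern particular methods. We know of no comparison of (1.4) and (1.5) that applies to all methods.

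**1.1. The question and the results.** Since $x^\dagger$ is unknown, a user will seldom know which of (1.4) and (1.5) holds. *Is there a method that attains the rate $\delta^{2\nu/(2\nu+1)}$ under both?*

For $\nu,\rho,r>0$ define the source sets

$$\begin{aligned}\mathcal M^0&:=\{x:\ \|x-x_0\|\le r,\ x-x_0=T_{x_0}^\nu w,\ \|w\|\le\rho\},\\ \mathcal M^\dagger&:=\{x:\ \|x-x_0\|\le r,\ x-x_0=T_{x}^\nu w,\ \|w\|\le\rho\}.\end{aligned}$$

The best possible worst case error on a set $\mathcal M$ is

$$\mathcal E(\delta,\mathcal M):=\inf_{\Phi:Y\to X}\ \sup\{\|\Phi(y^\delta)-x\|:\ x\in\mathcal M,\ \|F(x)-y^\delta\|\le\delta\}.$$

Here $\Phi$ is an arbitrary map, which may depend on $F$, $\mathcal M$ and $\delta$.

Our model problem is Gaussian blurring followed by an exponential response:

$$X=Y=L^2(\mathbb R/2\pi\mathbb Z),\qquad F(x)=\exp(Kx),\qquad \widehat{Kx}(k)=e^{-k^2}\hat x(k). \tag{1.6}$$

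Let $x_0=0$ and $\nu>1/2$, and let $r$ be small. On each source set the error $O(\delta^{2\nu/(2\nu+1)})$ is attainable. Our main result, Theorem 3.6, states that

$$\mathcal E(\delta,\mathcal M^0\cup\mathcal M^\dagger)=\delta^{\frac{2\nu+1}{2\nu+3}+o(1)}\qquad(\delta\to0). \tag{1.7}$$

This exponent is strictly smaller than $2\nu/(2\nu+1)$. Thus not knowing the base point costs a power of $\delta$, even when $\nu$, $\rho$ and $\delta$ are known.

Theorem 3.7 shows that, for (1.6) and any $x_0$, conditions (1.4) and (1.5) with $\nu>1/2$ exclude each other unless $x^\dagger-x_0$ is constant. A local converse result for iterated Tikhonov filters (Theorem 3.2) turns this into a statement about the two iterations at each individual solution. Theorem 3.8 shows that, among operators satisfying Assumption 2.1 below, the worst order on the union is exactly $\sqrt\delta$.

Comparing pairs taken from two different classes is a familiar idea in statistical adaptation theory (Cai and Low [3]). Our pairs come from Padé approximants of the exponential function. The matching upper bound eliminates the exponential by differentiation. Both devices are classical in transcendence theory (see Siegel [14]).

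## 2. Basic assumptions

**Assumption 2.1.** The operator $F$ is Fréchet differentiable on an open ball centred at $x_0$, and $\|A_z\|^2\le M$ there. For $z,z'$ in this ball there is a bounded operator $R_z^{z'}$ on $Y$ with

$$A_{z'}=R_z^{z'}A_z,\qquad\|I-R_z^{z'}\|\le L\|z-z'\|. \tag{2.8}$$

On small balls this gives the nonlinearity assumption of [12] with an arbitrarily small constant.

**Assumption 2.2.** We have $\tau>1$, $\alpha_k\to0$ and $1\le\alpha_k/\alpha_{k+1}\le\mu$. The filter is that of iterated Tikhonov regularization of order $m\in\mathbb N$:

$$r_\alpha(\lambda):=1-\lambda g_\alpha(\lambda)=\Big(\frac{\alpha}{\alpha+\lambda}\Big)^m .$$

In particular, $\lambda g_\alpha(\lambda)\le1$ and $\sqrt\lambda\, g_\alpha(\lambda)\le\sqrt{m/\alpha}$.

The *base point* of the simplified method is $z=x_0$, and that of the updated method is $z=x^\dagger$. For either method we put

$$\operatorname{err}(\delta):=\sup\{\|x^\delta_{k_\delta}-x^\dagger\|:\ \|y^\delta-y\|\le\delta\}.$$

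In (1.6) we use normalized Lebesgue measure. There $K$ maps $L^2$ boundedly into $L^\infty$, $A_z=e^{Kz}K$, and $R_z^{z'}$ is multiplication by $e^{K(z'-z)}$. Hence Assumption 2.1 holds on every ball, and on every ball

$$c\|K(x-\tilde x)\|\le\|F(x)-F(\tilde x)\|\le C\|K(x-\tilde x)\|. \tag{2.9}$$

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

Finally, let $\omega(\delta,\mathcal M):=\sup\{\|x-\tilde x\|:x,\tilde x\in\mathcal M,\ \|F(x)-F(\tilde x)\|\le\delta\}$. We use the standard bounds

$$\tfrac12\,\omega(\delta,\mathcal M)\le\mathcal E(\delta,\mathcal M)\le\omega(2\delta,\mathcal M). \tag{2.10}$$

The first holds because $F(x)$ is admissible data for both $x$ and $\tilde x$. For the second, let $\Phi$ select any point of $\mathcal M$ with residual at most $\delta$.

## 3. Error analysis

**3.1. Background results.** We first determine when each iteration has a given rate. Fix one of the two methods, with base point $z$. Let $B:=A_z$ and $T:=T_z$, and let $E_\lambda$ be the spectral projection of $T$ for $[0,\lambda]$. Put

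$$e_k:=x_k^\delta-x^\dagger,\qquad S_\alpha:=(I+T/\alpha)^{-1},\qquad |h|_\alpha:=\|S_\alpha^{-1/2}h\|=\big(\|h\|^2+\|Bh\|^2/\alpha\big)^{1/2},$$

$$\phi(\alpha):=|r_\alpha(T)e_0|_\alpha=\|S_\alpha^{m-1/2}e_0\|.$$

The function $\phi$ is continuous, nondecreasing and bounded by $\|e_0\|$, and $\phi(\mu\alpha)\le\mu^{m-1/2}\phi(\alpha)$. If $e_0\ne0$, the equation $\sqrt\lambda\,\phi(\lambda)=\delta$ has exactly one solution.

**Proposition 3.1.** *Let Assumptions 2.1 and 2.2 hold. There are $C,\varepsilon_0>0$, depending only on $m,\mu,\tau$ and $M/\alpha_0$, with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is $r^*>0$ such that, if $0<\|e_0\|\le r^*$ and $\sqrt\lambda\,\phi(\lambda)=\delta$, then $k_\delta$ is well defined and*

$$\|e_{k_\delta}\|\le C\big(\phi(\lambda)+\delta/\sqrt{\alpha_0}\big). \tag{3.11}$$

*If in addition $y^\delta=y$ and $\lambda\le\alpha_0$, then*

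$$\|E_\lambda e_0\|\le C\|e_{k_\delta}\|+C\varepsilon\,\phi(\lambda). \tag{3.12}$$

*Proof.* Shrink the ball of Assumption 2.1 to a ball $\mathcal B$ with $L\operatorname{diam}\mathcal B\le\varepsilon\le1/2$, and let $x^\dagger\in\mathcal B$. For $x,x',x''\in\mathcal B$, (2.8) gives

$$\|A_xh\|\le2\|A_{x'}h\|,\qquad\|F(x)-F(x')-A_{x''}(x-x')\|\le\varepsilon\|A_{x''}(x-x')\|. \tag{3.13}$$

For $x\in\mathcal B$ let $\tilde S_\alpha:=(I+T_x/\alpha)^{-1}$. Then

$$\tilde S_\alpha-S_\alpha=-\alpha^{-1}S_\alpha B^*\big[(R_z^x)^*-R_x^z\big]A_x\tilde S_\alpha .$$

Since $\|S_\alpha^{1/2}B^*\|\le\sqrt\alpha$ and $\|A_x\tilde S_\alpha\|\le\sqrt\alpha/2$, we get $\|S_\alpha^{-1/2}(\tilde S_\alpha-S_\alpha)\|\le L\|x-z\|$. We also have $\tilde S_\alpha^m-S_\alpha^m=\sum_{i<m}S_\alpha^i(\tilde S_\alpha-S_\alpha)\tilde S_\alpha^{m-1-i}$, and $\|z_k-z\|\le\|e_k\|$ for both methods. Writing $B_k:=A_{z_k}$ and $T_k:=T_{z_k}$, we obtain, for $x_k^\delta\in\mathcal B$ and all $\alpha>0$,

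$$\big|[r_\alpha(T_k)-r_\alpha(T)]e_0\big|_\alpha\le m\varepsilon\|e_k\|. \tag{3.14}$$

Let $\delta':=\|y^\delta-y\|$ and $\xi_k:=F(x_k^\delta)-y^\delta-B_ke_k$. By (1.2) and (3.13),

$$e_{k+1}=r_{\alpha_k}(T_k)e_0-g_{\alpha_k}(T_k)B_k^*\xi_k,\qquad\|\xi_k\|\le\delta'+2\varepsilon\|Be_k\|. \tag{3.15}$$

Consequently

$$|e_{k+1}-r_{\alpha_k}(T)e_0|_{\alpha_k}\le C\big(\varepsilon|e_k|_{\alpha_k}+\delta'/\sqrt{\alpha_k}\big). \tag{3.16}$$

Note that $|e_0|_{\alpha_0}\le(1+M/\alpha_0)^m\phi(\alpha_0)$ and $|h|_{\alpha_{k+1}}\le\sqrt\mu\,|h|_{\alpha_k}$. For small $\varepsilon_0$, induction therefore gives

$$|e_k|_{\alpha_k}\le C\big(\phi(\alpha_k)+\delta'/\sqrt{\alpha_k}\big), \tag{3.17}$$

as long as the preceding iterates lie in $\mathcal B$.

*Termination.* Let $\kappa\in(0,1)$, and let $n\geq 0$ be the first index with $\sqrt{\alpha_n}\phi(\alpha_n)\le\kappa\delta$. For $1\le k\le n$ we have $\delta/\sqrt{\alpha_k}\le\sqrt\mu\|e_0\|/\kappa$. So (3.17) keeps $x_0^\delta,\dots,x_n^\delta$ in $\mathcal B$ if $r^*$ is small in terms of $\kappa$ and $\mathcal B$.

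The linearized residual of step $k$ is

$$\ell_k:=\xi_k+B_ke_{k+1}=B_kr_{\alpha_k}(T_k)e_0+r_{\alpha_k}(B_kB_k^*)\xi_k .$$

For nonnegative $k\in\{n-1,n\}$, (3.14), (3.15) and (3.17) give $\|\ell_k\|\le(1+C\kappa+C\varepsilon)\delta$, with $C$ independent of $\kappa$. By (3.13), $\|F(x_n^\delta)-y^\delta\|$ is at most $\|\ell_{n-1}\|+C\varepsilon\delta$ if $n\ge1$, and at most $(1+C\kappa)\delta$ if $n=0$. Fix $\kappa$ and $\varepsilon_0$ so that all these bounds are at most $\tau\delta$. Then $j:=k_\delta-1\le n$.

*The error at termination.* If $n=0$, then $\lambda>\alpha_0$, and (3.11) follows from (3.17). Let $n\ge1$ and $\alpha:=\alpha_j$. From $\sqrt{\alpha_{n-1}}\phi(\alpha_{n-1})>\kappa\delta$ we get $\alpha\ge\kappa^2\lambda/\mu$. Hence $\delta/\sqrt\alpha\le C\phi(\lambda)$.

By (1.3) and (3.13), the norms of $Be_j$, $\xi_j$ and $Be_{j+1}$ are at most $C\delta$. By (3.16) and (3.17),

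$$|e_{j+1}-r_\alpha(T)e_0|_\alpha\le C\varepsilon\phi(\alpha)+C\delta'/\sqrt\alpha. \tag{3.18}$$

For small $\varepsilon_0$ it follows that $\phi(\alpha)\le2\|e_{j+1}\|+C\phi(\lambda)$. Then (3.17) gives $\|e_j\|\le C(\|e_{j+1}\|+\phi(\lambda))$.

As in [9], we now compare with the parameter $\lambda$. Write

$$e_{j+1}=r_\lambda(T_j)e_{j+1}+g_\lambda(T_j)B_j^*B_je_{j+1},$$

and insert (3.15) in the first term. With (3.14) this yields

$$\|e_{j+1}\|\le\|r_\lambda(T_j)e_0\|+C\delta/\sqrt\alpha+C\delta/\sqrt\lambda\le m\varepsilon\|e_j\|+C\phi(\lambda).$$

For small $\varepsilon_0$ we conclude that $\|e_{j+1}\|\le C\phi(\lambda)$ and $\phi(\alpha)\le C\phi(\lambda)$. This proves (3.11). Since $r_\alpha\ge c$ on $[0,\lambda]$, (3.18) with $\delta'=0$ gives (3.12). ∎

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\nu_0<m-1/2$. There is $r^*>0$ such that, for $\|x^\dagger-x_0\|\le r^*$, $0<\nu\le\nu_0$ and either method,*

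$$\operatorname{err}(\delta)=O(\delta^{2\nu/(2\nu+1)})\quad\Longleftrightarrow\quad\|E_\lambda(x^\dagger-x_0)\|=O(\lambda^\nu),$$

*where $E_\lambda$ is taken at the base point of that method. If $\|E_\lambda(x^\dagger-x_0)\|\le\rho\lambda^\nu$ for all $\lambda>0$, then*

$$\operatorname{err}(\delta)\le C\big(\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}+\delta\big), \tag{3.19}$$

*with $C$ independent of $x^\dagger$, $\rho$ and $\delta$.*

The bound (3.19) is a variant of the results in [9, 10, 12]. The additional information is the converse implication.

*Proof.* If $e_0=0$, then $k_\delta=1$ and $\operatorname{err}(\delta)\le C\delta$. Let $e_0\neq0$, and put $\Gamma(t):=\sup_{\lambda\ge t}\lambda^{-\nu}\|E_\lambda e_0\|$, which is finite for $t>0$. A dyadic decomposition of the spectrum gives, for $\lambda\ge t$,

$$\phi(\lambda)\le C\sum_{i\ge0}2^{-i(m-1/2)}\|E_{2^i\lambda}e_0\|\le C_1\Gamma(t)\lambda^\nu, \tag{3.20}$$

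where $C_1$ depends only on $m$ and $\nu_0$. If $\Gamma\le\rho$ and $\delta=\sqrt\lambda\phi(\lambda)$, then $\phi(\lambda)^{2\nu+1}\le C_1\rho\delta^{2\nu}$. So (3.11) gives (3.19).

Conversely, assume the rate. Choose $\lambda_1\le\alpha_0$ small. For $t\le\lambda\le\lambda_1$, apply (3.12) with $\delta=\sqrt\lambda\phi(\lambda)$ and use (3.20). This gives

$$\Gamma(t)\le\Gamma(\lambda_1)+C'\,\Gamma(t)^{2\nu/(2\nu+1)}+CC_1\varepsilon\,\Gamma(t),$$

with $C$ as in Proposition 3.1 and $C'$ independent of $t$. If $\varepsilon$ was chosen with $CC_1\varepsilon\le1/2$, then $\Gamma(t)$ stays bounded as $t\to0$. ∎

We turn to the operator (1.6). For a bounded real function $u$ define $Hf:=K^2(e^{2u}f)$. This operator is injective, and it is self-adjoint and positive for the Hilbert norm $f\mapsto\|e^uf\|$.

**Lemma 3.3.** *Let $F$ be given by (1.6), $z\in X$, $u=Kz$ and $s=2\nu-1>0$. Then $h=T_z^\nu w$ for some $w$ with $\|w\|\le\rho$ if and only if*

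$$h=K(e^{2u}q),\qquad q=H^{s/2}f,\qquad\|e^uf\|\le\rho. \tag{3.21}$$

*In that case $|\hat q(k)|\le C\rho\,e^{-\min\{s,1\}k^2}$, where $C$ depends only on $s$ and a bound for $\|z\|$.*

*Proof.* The operator $B=e^uK$ is injective with dense range. By polar decomposition, $h=T_z^\nu w$ is equivalent to $h=B^*(BB^*)^{s/2}w'$, where $w\mapsto w'$ is unitary. Since $BB^*=e^uHe^{-u}$, this is (3.21).

For the decay we may assume $s\le1$. Splitting the spectrum of $BB^*$ at $\lambda$ gives $(BB^*)^{s/2}w'=w_1+Bw_2$, with $\|w_1\|\le\rho\lambda^{s/2}$ and $\|w_2\|\le\rho\lambda^{(s-1)/2}$. Hence $q=e^{-u}w_1+Kw_2$. Now take $\lambda=e^{-2k^2}$. ∎

For $t\ge0$ let $\mathcal W_t$ be the Banach algebra of periodic functions with finite norm

$$\|f\|_t:=\sum_{k\in\mathbb Z}|\hat f(k)|e^{|k|t}.$$

A norm without a subscript is still the $L^2$ norm. The function $t\mapsto\log\|f\|_t$ is nondecreasing and convex, and $\|f'\|_{t-1/N}\le N\|f\|_t$ for $t\ge1/N$.

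**Lemma 3.4.** *Let $u$ be real with $\|u\|_t\le1/25$. Then $\|e^{\pm2u}-1\|_t\le1/10$. The nonzero spectrum of $H$ lies in the disjoint discs*

$$\Delta_n:=\{\zeta:|\zeta-e^{-2n^2}|<e^{-2n^2}/2\},\qquad n\ge0.$$

*The corresponding spectral projections $\Pi_n$ sum strongly to $I$ in $L^2$. As operators on $\mathcal W_t$ they depend continuously on $u\in\mathcal W_t$. With absolute constants, for $f\in\mathcal W_t$ and $\gamma\ge0$,*

$$\|\Pi_nf\|_t\le2\|f\|_t,\qquad\|\Pi_nHf\|_t\le Ce^{-2n^2}\|f\|_t, \tag{3.22}$$

$$\tfrac12e^{nt}\|\Pi_nf\|\le\|\Pi_nf\|_t\le3e^{nt}\|\Pi_nf\|, \tag{3.23}$$

$$\|\Pi_nf\|_{t+\gamma}\le Ce^{n\gamma+\gamma^2/8}\|\Pi_nf\|_t. \tag{3.24}$$

*Proof.* The first claim follows from $e^{2/25}-1<1/10$. The operator bounds below hold both in $L^2$ and in $\mathcal W_t$.

For $\zeta\ne0$ outside all the discs, $\|(\zeta-K^2)^{-1}K^2\|\le2$. Hence $\zeta-H=(\zeta-K^2)(I-Z)$ with $\|Z\|\le1/5$, and $\zeta-H$ is invertible. On $\partial\Delta_n$ we have $\|(\zeta-K^2)^{-1}\|\le3e^{2n^2}$. Let $\Pi_n^0$ be the Fourier projection onto $|k|=n$. Integrating the resolvent over $\partial\Delta_n$ gives the continuity in $u$ and the bounds

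$$\|\Pi_n-\Pi_n^0\|\le3/8,\qquad\|H^{\pm1}\Pi_n\|\le Ce^{\mp2n^2}.$$

This proves (3.22). The projections sum to $I$ because $H$ is injective and self-adjoint for an equivalent norm.

Now let $f=\Pi_nf$. Then $\|f\|\le2\|\Pi_n^0f\|$ in both norms, and (3.23) follows. Also $f=K^2f_1$ with $f_1=e^{2u}H^{-1}f$, so $\|f_1\|_t\le Ce^{2n^2}\|f\|_t$. For $|k|>n$ we have $|k|\gamma-2(k^2-n^2)\le n\gamma+\gamma^2/8$. Using $f_1$ for these frequencies and $f$ for the others gives (3.24). ∎

**Lemma 3.5.** *Let $P,Q,U$ be complex trigonometric polynomials of degree at most $d\ge1$, with $\|U\|_\infty\ge110d^3$. Then*

$$\|PQ'-P'Q+UPQ\|_\infty\ge(27d^2)^{-4d}\|P\|_\infty\|Q\|_\infty .$$

*Proof.* Assume $P,Q\ne0$. By Bernstein's inequality, $|U|\ge55d^3$ on an arc of length $1/d$. Regard $e^{id\theta}P$ and $e^{id\theta}Q$ as polynomials in $\zeta=e^{i\theta}$. Each has at most $2d$ zeros.

A disc of radius $\varrho=1/(13d^2)$ covers an arc of length at most $\pi\varrho$, and $4d\pi\varrho<1/d$. So our arc contains a point $\zeta$ at distance at least $\varrho$ from all the zeros. At this point $|P'/P|$ and $|Q'/Q|$ are at most $d+2d/\varrho\le27d^3$. Thus $|PQ'-P'Q+UPQ|\ge|PQ|$ there.

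For every zero $\zeta_i$ and every $|\zeta'|=1$ we have $|\zeta'-\zeta_i|\le(1+2/\varrho)|\zeta-\zeta_i|\le27d^2|\zeta-\zeta_i|$. Multiplying these inequalities completes the proof. ∎

**3.2. Main theorems.** We can now answer the question of Section 1.1.

**Theorem 3.6.** *Let $F$ be given by (1.6), $x_0=0$ and $\nu>1/2$. There is $r^*>0$ such that, for all $0<r\le r^*$ and $\rho>0$, both $\mathcal E(\delta,\mathcal M^0)$ and $\mathcal E(\delta,\mathcal M^\dagger)$ are $O(\delta^{2\nu/(2\nu+1)})$, whereas*

$$\lim_{\delta\to0}\frac{\log\mathcal E(\delta,\mathcal M^0\cup\mathcal M^\dagger)}{\log\delta}=\frac{2\nu+1}{2\nu+3}.$$

*Proof.* The first statement is (3.19) with $m>\nu+1/2$. We may assume $r^*\le1/100$. By (2.9) and (2.10), it remains to compare $\|x-\tilde x\|$ with $\|K(x-\tilde x)\|$ for $x\in\mathcal M^\dagger$ and $\tilde x\in\mathcal M^0$. Put $s:=2\nu-1$, so that the asserted exponent is $(2+s)/(4+s)$.

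**Part I: the lower bound.** Fix an integer $l\ge2$ and put $a:=1/100$. Let $n\to\infty$ and $t:=(sl+3)n$. Constants in this part may depend on $l$ and $s$.

Let $\mathcal V\subset\mathcal W_t$ consist of the real, even, $2\pi/n$-periodic functions. Give it the coordinates $f_j:=\hat f(jn)e^{jnt}$, $j\ge0$. Then $\|f\|_t=|f_0|+2\sum_{j\ge1}|f_j|$, and

$$(fg)_j=\sum_{i=0}^jf_ig_{j-i}+O\big(e^{-2nt}\|f\|_t\|g\|_t\big). \tag{3.25}$$

The set

$$\mathcal U:=\{u\in\mathcal V:\ u_0=0,\ u_1=a,\ |u_j|\le e^{-jn^2}\ \text{for } j\ge2\}$$

is compact and convex. For large $n$, Lemma 3.4 applies to every $u\in\mathcal U$. The projection $\Pi^u:=\sum_{k\le ln}\Pi_k$ preserves $\mathcal V$, because $H$ commutes with the symmetries defining $\mathcal V$.

Let $b\in\mathcal V$ satisfy $b_j=0$ for $j>l$. Since $b=H(e^{-2u}K^{-2}b)$, (3.22) gives

$$\|b-\Pi^ub\|_t\le C\sum_{k>ln}e^{-2k^2+2l^2n^2}\|b\|_t=o(1)\|b\|_t .$$

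Together with (3.25), this shows that for each fixed $j$ the coordinate $(e^{2u}\Pi^ub)_j$ converges to the $j$th Taylor coefficient of

$$e^{2a\zeta}(b_0+b_1\zeta+\dots+b_l\zeta^l). \tag{3.26}$$

The convergence is uniform for $u\in\mathcal U$ and bounded $(b_0,\dots,b_l)$.

We recall a basic fact about Padé approximation. If $P,Q$ are polynomials of degree less than $k$, not both zero, then $e^{2a\zeta}Q-P$ vanishes at $0$ to order less than $2k$. Indeed, it is a nonzero solution of a linear differential equation of order $2k$ with constant coefficients.

Let $J:=\{0,1\}\cup\{l+1,\dots,2l-1\}$, a set of $l+1$ indices. If the coefficients of (3.26) with indices in $J$ vanish, we divide by $\zeta^2$ and apply this fact with $k=l-1$ to get $b=0$. So there is a unique $b$ for which the coefficient of index $1$ equals $a$ and the others in $J$ vanish. For this $b$ the coefficient of index $2l$ is nonzero: divide by $\zeta$ and take $k=l$.

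Consequently, for large $n$, each $u\in\mathcal U$ determines a unique $b$, depending continuously on $u$, such that $G:=e^{2u}\Pi^ub$ satisfies

$$G_1=a,\qquad G_j=0\quad(j\in J\setminus\{1\}).$$

Moreover $\|G\|_t\le C$ and $|G_{2l}|\ge c$, uniformly in $n$ and $u$.

The function $e^{2n^2}K^2G$ has coordinates $e^{-2(j^2-1)n^2}G_j$, so it belongs to $\mathcal U$ for large $n$. By Schauder's theorem there is $u\in\mathcal U$ with $u=e^{2n^2}K^2G$. For this $u$ put

$$v:=e^{2n^2}G,\qquad q:=e^{-2u}v,\qquad x:=Kv,\qquad\tilde x:=Kp,$$

where $p$ is the part of $v$ with frequencies $|k|\le ln$.

We have $Kx=u$, and $\Pi_kq=0$ for $k>ln$. Since $\hat v(0)=0$, we have $\|q\|\le C\|v\|\le Ce^{2n^2-nt}$. By (3.22) and (3.23), also $\|\Pi_kq\|\le Ce^{2n^2-kt}$. For $0\le k\le ln$ and $k':=\max\{k,n\}$ it follows that

$$e^{sk^2}\big(\|\Pi_kq\|+|\hat p(\pm k)|\big)\le Ce^{2n^2+k'(sk'-t)}\le Ce^{-n^2}.$$

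Thus $\|H^{-s/2}q\|$ and $\|K^{-s}p\|$ tend to zero. By Lemma 3.3, $x\in\mathcal M^\dagger$ and $\tilde x\in\mathcal M^0$ for large $n$.

The lowest frequency of $v-p$ is $2ln$. With $a_l:=(4+2s)l^2+6l-2$ we therefore have

$$\|x-\tilde x\|\ge ce^{-a_ln^2},\qquad\|F(x)-F(\tilde x)\|\le Ce^{-(a_l+4l^2)n^2}.$$

Given a small $\delta$, take the least $n$ for which the last bound is at most $\delta$. Then (2.10) gives

$$\mathcal E(\delta,\mathcal M^0\cup\mathcal M^\dagger)\ge\delta^{a_l/(a_l+4l^2)+o(1)}.$$

As $l\to\infty$, the exponent tends to $(2+s)/(4+s)$.

**Part II: the upper bound.** Fix $0<\varepsilon<\min\{1,s\}/2$. We prove that, for all large integers $N$ and all $x\in\mathcal M^\dagger$, $\tilde x\in\mathcal M^0$,

$$\|K(x-\tilde x)\|\le e^{-(2+s/2)N^2}\quad\Longrightarrow\quad\|x-\tilde x\|\le Ce^{-(1+s/2-\varepsilon)N^2}. \tag{3.27}$$

Since $\varepsilon$ is arbitrary and $(N+1)^2/N^2\to1$, this will complete the proof. All constants, thresholds for $N$ and $o(\cdot)$ terms below depend only on $s$, $\rho$ and $\varepsilon$.

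Assume the hypothesis of (3.27). By Lemma 3.3 we can write

$$u=Kx,\qquad x=Kv,\qquad v=e^{2u}q,\qquad\tilde x=Kp,\qquad D:=v-p.$$

Here $|\hat p(k)|\le\rho e^{-sk^2}$, and the Fourier coefficients of $q$ and $u$ are bounded by $Ce^{-ck^2}$. For any $f$, let $f^-$ and $f^+$ be its parts with frequencies $|k|\le N$ and $|k|>N$.

From $\|x\|\le1/100$ and the Cauchy-Schwarz inequality we get $\|u\|_1\le1/50$. Let $t$ be the largest number in $[1,sN]$ with $\|u\|_t\le1/25$, and put $V:=\|v\|_t$. Then $\|v-q\|_t\le V/10$. By (3.21), $\|\Pi_nq\|\le Ce^{-sn^2}$. Lemma 3.4 therefore gives, for $\gamma\ge0$,

$$\|q\|_{t+\gamma}\le Ce^{\gamma^2/8}\sum_{n\ge0}e^{n\gamma}\min\{V,\ e^{nt-sn^2}\}. \tag{3.28}$$

We claim that

$$V\le e^{Nt-(s/2-\varepsilon)N^2}. \tag{3.29}$$

This implies (3.27), because $\|v^+\|\le e^{-Nt}V$, $\|p^+\|\le\rho e^{-sN^2}$, and

$$\|x-\tilde x\|=\|KD\|\le e^{N^2}\|K^2D\|+e^{-N^2}\|D^+\|.$$

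If $t=sN$, then (3.28) with $\gamma=0$ gives $V\le Ce^{sN^2/4}$, and (3.29) holds. So let $t<sN$. Then $V\ge\|u\|_t=1/25$. Suppose that (3.29) fails, and put

$$N_1:=\Big(1-\frac\varepsilon s\Big)\frac N2,\qquad\gamma:=\frac{\varepsilon t}{4s(1+s)}.$$

Note that $c\le\gamma\le t/8$ and $\gamma\le\varepsilon N/(4+4s)$. We shall derive incompatible upper and lower bounds for

$$W:=pq'-p'q+2u'pq=D'q-D(q'+2u'q). \tag{3.30}$$

*Step 1: $p$ and $q$ have low frequencies, while $D$ has high frequencies.* The failure of (3.29) implies

$$e^{nt-sn^2}\le25\,Ve^{-\varepsilon nN/2}\qquad(n\ge N_1). \tag{3.31}$$

For $n\le N$ this follows from $e^{nt}\le V^{n/N}e^{(s/2-\varepsilon)nN}$ and $V\ge1/25$. For $n>N$ use $nt-sn^2\le Nt-sN^2-sn(n-N)$, which holds because $t\le sN$.

The hypothesis of (3.27) and the failure of (3.29) also give

$$\|D^-\|_t\le(2N+1)e^{Nt-sN^2/2}\le(2N+1)Ve^{-\varepsilon N^2}.$$

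By (3.31), $\|p^+\|_t=o(V)$. Hence $\|p-v^-\|_t=o(V)$. From (3.28) and (3.31),

$$\|q\|_{t+\gamma}\le CNVe^{N_1\gamma+\gamma^2/8}. \tag{3.32}$$

So $\|q^+\|_t\le e^{-N\gamma}\|q\|_{t+\gamma}=o(V)$, and $\|v^+\|_t\le V/10+o(V)$. It follows that $\|p\|_t$, like $\|q\|_t$, lies between $V/2$ and $2V$. Using (3.31) for $p$ and the bound on $D^-$ for $D$, we obtain

$$\|p\|_{t+\gamma}\le CVe^{N_1\gamma},\qquad\|D\|_{t-\gamma}\le\|D^-\|_t+e^{-N\gamma}\|D\|_t\le4Ve^{-N\gamma}. \tag{3.33}$$

*Step 2: the relation $u=K^2v$.* For $i,j\ge0$ we have

$$-2j^2+(j-i)\gamma\le\gamma^2/8-2\min\{i,j\}^2.$$

Expanding the product below as a double sum over the Fourier coefficients of $v$, we therefore get

$$\|v\|_{t-\gamma}\|u\|_{t+\gamma}\le2e^{\gamma^2/8}\|v\|_t\|u\|_t\le Ve^{\gamma^2/8}. \tag{3.34}$$

*Step 3: an upper bound for $W$.* The two expressions in (3.30) give

$$\begin{aligned}\|W\|_{t+\gamma-1/N}&\le CN\|p\|_{t+\gamma}\|q\|_{t+\gamma}\|u\|_{t+\gamma},\\ \|W\|_{t-\gamma-1/N}&\le CN\|D\|_{t-\gamma}\|v\|_{t-\gamma}.\end{aligned}$$

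Here we used $\|u\|_{t-\gamma}\le1/25\le\|u\|_{t+\gamma}$ and $q=e^{-2u}v$. By logarithmic convexity and (3.32)–(3.34),

$$\|W\|_{t-1/N}^2\le CN^3V^4e^{-(N-2N_1)\gamma+\gamma^2/4}.$$

Since $N-2N_1=\varepsilon N/s\ge4\gamma$, it follows that $\|W\|_{t-1/N}\le V^2e^{-cNt}$.

Put $t_1:=t+5\log N$. The Gaussian decay of the coefficients of $p,q,u$, together with $V\ge1/25$, gives $\|W\|_{2t_1}\le V^2e^{Ct_1^2}$. Write $t_1$ as a convex combination of $t-1/N$ and $2t_1$. The weight of $2t_1$ is at most $\min\{1/2,\ 6(\log N)/t_1\}$. Hence

$$\|W\|_{t_1}\le V^2e^{-cNt+Ct_1\log N}. \tag{3.35}$$

*Step 4: a lower bound for $W$.* Truncate the Fourier series of $p$, $q$ and $2u'$ at degree $d:=\lceil\Lambda t_1\rceil$, where $\Lambda$ is a large constant. Then $d\to\infty$ and $d\le CN$. By Gaussian decay, the truncation changes these functions, and the first expression for $W$ in (3.30), by at most $e^{-cd^2}$ in the norm $\|\cdot\|_{t_1}$.

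Let $P,Q,U$ be the three truncations evaluated at $\theta+it_1$. A real trigonometric polynomial $f$ of degree at most $d$ satisfies $\sup_\theta|f(\theta+it_1)|\ge\|f\|_{t_1}/(2d+1)$. Moreover

$$\|u'\|_{t_1}\ge N^5\big(\|u\|_t-|\hat u(0)|\big)\ge N^5/50 .$$

Thus $\|P\|_\infty,\|Q\|_\infty\ge cV/d$ and $\|U\|_\infty\ge cN^5/d\ge110d^3$. Lemma 3.5 gives

$$\|W\|_{t_1}\ge V^2e^{-Cd\log d}-e^{-cd^2}\ge V^2e^{-Ct_1\log N}.$$

Since $t\ge1$, we have $t_1\log N=o(Nt)$. So this contradicts (3.35) for large $N$, and (3.29) is proved. ∎

The next theorem concerns individual solutions and allows any initial guess.

**Theorem 3.7.** *Let $F$ be given by (1.6), let $x_0\in X$, and suppose that $x^\dagger-x_0$ is not a constant function.*

*(a) There is no $\nu>1/2$ for which (1.4) and (1.5) both hold, even with different elements $w$.*

*(b) Let Assumption 2.2 hold with $m\ge2$. There is $r^*>0$, independent of $x^\dagger$, such that the following holds when $\|x^\dagger-x_0\|\le r^*$. If one of the two methods has $\operatorname{err}(\delta)=O(\delta^\beta)$ for some $\beta>1/2$, then the error of the other is $O(\sqrt\delta)$, but is not $O(\delta^{\beta'})$ for any $\beta'>1/2$.*

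*Proof.* (a) Let $h:=x^\dagger-x_0$, and suppose both conditions hold. By Lemma 3.3,

$$h=K(e^{2Kx_0}q_0)=K(e^{2Kx^\dagger}q_1),$$

where $q_0,q_1\neq0$ have Fourier coefficients of size $O(e^{-ck^2})$. They therefore extend to entire functions of order at most $2$. The function $Kh$ is entire as well.

Since $K$ is injective, $q_0=e^{2Kh}q_1$ on $\mathbb R$, and hence on $\mathbb C$. So $q_0$ and $q_1$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, $Kh$ is a polynomial. Being periodic, it is constant. Then $h$ is constant, a contradiction.

(b) Take $r^*$ from Theorem 3.2 with $\nu_0=1$. Suppose the method with base point $z$ converges with an exponent above $1/2$. Then $\|E_\lambda h\|=O(\lambda^{\nu'})$ for some $\nu'\in(1/2,1]$. Summing dyadically, $h$ lies in the range of $T_z^\nu$ for every $\nu<\nu'$. By (a), this cannot happen for both methods.

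On the other hand, $h$ lies in the range of $T_z^{1/2}$, which is the range of $A_z^*$. By (2.8) this range is independent of $z$. So Theorem 3.2 gives the rate $O(\sqrt\delta)$ for the other method. ∎

Finally, we determine how large the loss can be for general operators.

**Theorem 3.8.** *Let Assumption 2.1 hold, $\nu\ge1/2$ and $\rho>0$. For sufficiently small $r$,*

$$\mathcal E(\delta,\mathcal M^0\cup\mathcal M^\dagger)=O(\sqrt\delta),$$

*and both methods attain this bound under Assumption 2.2 with $m\ge2$. There is a quadratic operator satisfying Assumption 2.1 for which $\liminf_{\delta\to0}\mathcal E(\delta,\mathcal M^0\cup\mathcal M^\dagger)/\sqrt\delta>0$ for all $\nu,\rho,r>0$.*

*Proof.* Let $x$ lie in the union. Then $x-x_0=A_{z'}^*w'$ for some $z'\in\{x_0,x\}$, with $\|w'\|\le M^{\nu-1/2}\rho$. For either base point $z$, (2.8) gives $x-x_0=A_z^*(R_z^{z'})^*w'$. Hence $\|E_\lambda(x-x_0)\|\le C\rho\sqrt\lambda$, and (3.19) applies.

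For the example let $X=Y=\ell^2(\mathbb N;\mathbb R^2)$, $x_0=0$ and

$$F\big((a_j,b_j)_{j\ge1}\big):=\big(a_j,\ 2^{-j}b_j+a_j^2/2\big)_{j\ge1}.$$

With $\sigma=2^{-j}$, the $j$th blocks of $A_x$ and $T_x$ are

$$\begin{pmatrix}1&0\\a_j&1\end{pmatrix}\begin{pmatrix}1&0\\0&\sigma\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1+a_j^2&a_j\sigma\\a_j\sigma&\sigma^2\end{pmatrix}.$$

So (2.8) holds with $L=1$.

Put $a:=\min\{1,r,\rho\}/2$. For $a_j=a$, the second matrix has its largest eigenvalue $\lambda$ in $[1,3]$, with eigenvector $(a,b)$, where $b=a^2\sigma/(\lambda-\sigma^2)\le a$. Let $x$ and $\tilde x$ be supported in block $j$, with entries $(a,b)$ and $(a,0)$. Then $T_xx=\lambda x$ and $T_{x_0}\tilde x=\tilde x$. Hence $x\in\mathcal M^\dagger$ and $\tilde x\in\mathcal M^0$ for every $\nu$. Moreover

$$\|x-\tilde x\|\ge a^22^{-j}/3,\qquad\|F(x)-F(\tilde x)\|\le2a^24^{-j}.$$

Choose the least $j$ with $2a^24^{-j}\le\delta$ and apply (2.10). ∎

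## 4. Concluding remarks

For $\nu\le1/2$, and under Assumption 2.1, the source condition of Mahale and Nair is a reformulation of the classical one. For $\nu>1/2$ it can be different prior information, and no choice of algorithm removes the difference.

The model problem with $x_0=0$ and $\nu=1$ shows the sizes involved. The exponent $2/3$ is attainable on each source set, and the best exponent on their union is $3/5$. Each Gauss-Newton method with $m\ge2$ has only the exponent $1/2$ on the union. This last fact follows from Theorems 3.7 and 3.8, since the proof of Theorem 3.6 supplies arbitrarily small nonconstant elements of both sets. In particular, updating the derivative makes the rate strictly worse at some solutions, and freezing it does so at others.

Theorem 3.6 is a worst case statement, and it determines the error only up to a factor $\delta^{o(1)}$. Its upper bound is attained by selecting a point of $\mathcal M^0\cup\mathcal M^\dagger$ that fits the data. We do not know whether an iteration as simple as (1.2) attains the exponent $(2\nu+1)/(2\nu+3)$.
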